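# Counting the reversals of infeasibility tests in conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A solver for a conic feasibility problem stops when it has either an $\varepsilon$-feasible point or evidence that all feasible points have norm at least $\rho$, commonly with $\rho=1/\varepsilon$. We ask how often the answer can change as $\varepsilon$ decreases to zero. For linear systems with real data, $m\ge2$ equations and $n\ge2m$ variables, every power of $1/\varepsilon$ admits $(\Theta(n/m))^{\lfloor m/2\rfloor}$ changes by a wide margin, whereas the best threshold admits $\Theta(mn)$. With second-order cones, every deterministic threshold between two powers of $1/\varepsilon$ admits exponentially many changes. A random power gives $O(mn^2)$ in expectation, for every system over a product of linear, second-order and semidefinite cones of total dimension $n$. The results extend to self-dual interior point methods with bounded progress per step, with an additive term in the upper bounds that is doubly logarithmic in the conditioning of the equations.

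**Keywords** stopping criteria · infeasibility · self-dual embedding · approximate Farkas theorem

**Mathematics Subject Classification** 90C51, 90C05, 90C22

## 1 Introduction

A solver working to a finite tolerance reports whichever of two approximate answers it reaches first. A user who doubts the answer tightens the tolerance and tries again, and may get the opposite answer. This paper studies how many times that can happen on a single problem.

Let $\mathcal K\subset\mathbb R^n$ be a proper cone, and consider
$$Ax=b,\qquad x\in\mathcal K, \tag{P}$$
where $A\in\mathbb R^{m\times n}$ and $m\le n$. The stopping rules of Todd and Ye [14], extended to cones by Pólik and Terlaky [10], have a tolerance $\varepsilon$ and a threshold $\rho$. They return an $\varepsilon$-feasible point or a lower bound of order $\rho$ on the norm of the solutions. Section 4.1 of [10] discusses the size of $\rho$ and records $\rho=1/\varepsilon$ as the popular choice. We have not found the stability of the resulting answer discussed in the literature.

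We call a change of the answer a *reversal*. The table gives worst-case counts over real data, for the exact test defined in Section 2. The first two rows assume $n\ge2m\ge4$.

| Cones | Threshold | Reversals | Theorems |
|---|---|---|---|
| linear | any power of $1/\varepsilon$ | $(\Theta(n/m))^{\lfloor m/2\rfloor}$ by a wide margin | 2.1, 2.2 |
| linear | best possible | $\Theta(mn)$ | 2.3, 3.2 |
| linear, second-order | deterministic, between two powers | at least $3^{\lfloor n/8\rfloor}$ for large $n$ | 2.4 |
| linear, second-order, semidefinite | random power | $O(mn^2)$ in expectation | 3.3 |

In the last row only the exponent is random. The data are arbitrary and are not perturbed.

The closest earlier work concerns central paths with exponentially many turns, found by Allamigeon, Benchimol, Gaubert and Joswig [1] and extended to all self-concordant barriers in [3]. Our recursion on pairs of variables in Theorem 2.1 is modelled on [1]. Long regularization paths [7] and large shadows of polytopes [4] are also known, and [2] relates shadows to path following. Reversals require more than many breakpoints: the breakpoints must be far apart on a logarithmic scale and fall alternately on the two sides of a prescribed curve.

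On the positive side, Vavasis and Ye [15] confine the turns of a linear central path to $O(n^2)$ stretches, whose lengths depend on a condition number. The bounds in our table involve no condition number. They rest on a counting argument adapted from algebraic complexity [12,13].

Unmarked norms are Euclidean (Frobenius for matrix variables), $\|A\|$ is the operator norm, and $\log$ has base 2. We use two classical results.

**Theorem 1.1 (Upper bound theorem [8])** *A polytope of dimension at most $m$, defined by $F\ge m$ inequalities, has at most $2\binom{F}{\lfloor m/2\rfloor}$ vertices.*

**Theorem 1.2 (Quantifier elimination [5, Theorem 14.16])** *Let $F_1,F_2$ be integer polynomials of degree at most 6 in $z\in\mathbb R^n$ and $w\in\mathbb R^\ell$, with coefficients of at most $\lambda$ bits. The truth of*
$$\exists z:\quad F_1(z,w)\le0,\quad F_2(z,w)\le0$$
*is determined by the signs of finitely many integer polynomials in $w$. Their degrees are at most $2^{c_0n}$, where $c_0$ is an absolute positive integer, and their coefficients have $\lambda2^{O(n\ell)}$ bits.*

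## 2 Reversals of an approximate alternative

For $\varepsilon>0$ let
$$\alpha(\varepsilon)=\min\{\|x\|:\ x\in\mathcal K,\ \|Ax-b\|\le\varepsilon\},$$
with $\min\emptyset=\infty$. This is the quantity $\alpha_x^\varepsilon$ of [10], except that we leave the cone constraint unperturbed, as the stopping rules do.

**Definition 2.1** Let $M\ge1$. The pair $(\varepsilon,\rho)$ is *accepted with margin $M$* if $\alpha(\varepsilon/M)\le\rho/M$. It is *rejected with margin $M$* if $\alpha(M\varepsilon)>M\rho$.

A *schedule* is a nonincreasing function $\rho:(0,\frac12]\to[1,\infty)$ that tends to infinity at zero. A system has *$N$ reversals with margin $M$* if there are $\varepsilon_0>\dots>\varepsilon_N$ such that the pairs $(\varepsilon_i,\rho(\varepsilon_i))$ are alternately accepted and rejected with margin $M$, starting with either.

An algorithm may decide borderline pairs either way, so we also need the following notion.

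**Definition 2.2** An *$M$-accurate test* for (P) is a Borel set $\mathcal V\subset(0,\frac12]\times[1,\infty)$ that is closed under increasing either coordinate, contains the pairs accepted with margin $M$, and contains no pair rejected with margin $M$. Its reversals along a schedule are counted as above, with membership in $\mathcal V$ as the verdict. The *exact test* is the one with $M=1$.

A reversal with margin $M$ is thus a reversal of every $M$-accurate test. Section 3.1 shows that the stopping rules of [10] define such a test.

For $\mathcal K=\mathbb R^n_+$ and $\mu>0$, linear duality gives
$$f(\mu):=\min_{x\ge0}\ \|Ax-b\|_1+\mu\|x\|_1=\max\{b^Ty:\ \|y\|_\infty\le1,\ A^Ty\le\mu\mathbf 1\}. \tag{2.1}$$
Comparing norms, we get for all positive $\varepsilon,\rho$
$$f(\varepsilon/\rho)\le\varepsilon\ \Longrightarrow\ \alpha(\varepsilon)\le\rho\ \Longrightarrow\ f(\varepsilon/\rho)\le2\sqrt n\,\varepsilon. \tag{2.2}$$

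We call a linear system *normalized* if $A=[A',-I]$, all entries lie in $[-1,1]$, and $b$ is a coordinate unit vector. The singular values of $A$ then lie in $[1,n]$.

**Theorem 2.1 (Power thresholds)** *Let $n\ge2m\ge4$, $k=\lfloor m/2\rfloor$ and $r=\lfloor n/m\rfloor-1$. Let $\rho$ be a schedule with $\log\rho(\varepsilon)/\log(1/\varepsilon)\to\gamma\in(0,\infty)$ as $\varepsilon\to0$. For every $M$ there is a normalized linear system with at least*
$$2r^k-1\ \ge\ \Big(\frac{n}{3m}\Big)^{k}$$
*reversals with margin $M$.*

*Proof* Take $G\ge3^k\sqrt n$ and put $W=G^{1+\gamma}$. For $j=k,\dots,1$, in this order, define
$$w_j=W\prod_{l>j}\delta_l^{-r(1+\gamma)},\qquad \delta_j=w_j^{-2\max\{1,1/\gamma\}}.$$
Both $\delta_j$ and $\delta_j^\gamma$ are at most $w_j^{-2}$.

The vector $y$ has coordinates $p_0,\dots,p_k,q_1,\dots,q_{k-1}$, and one unused coordinate if $m$ is odd. Put $q_0=0$ and $b^Ty=p_k$. For $1\le i\le r$ impose
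$$
\begin{aligned}
p_j&\le\delta_j^{i}\,p_{j-1}+\delta_j^{-i\gamma}(q_{j-1}+\mu)/w_j &&(1\le j\le k),\\
q_j&\le\delta_j^{i}\,p_{j-1}/w_j+\delta_j^{-i\gamma}(q_{j-1}+\mu) &&(1\le j<k).
\end{aligned}\tag{2.3}
$$
Divide each inequality by its coefficient of $\mu$, and append $-y\le\mu\mathbf 1$. There are $(2k-1)r+m\le n$ inequalities. After adding zero columns to $A'$, they read $A^Ty\le\mu\mathbf 1$ for a normalized system.

Let $\bar p_0=1$ and $\bar q_0=0$, and define $\bar p_j,\bar q_j$ recursively as the minima over $i$ of the right-hand sides of (2.3). These right-hand sides are monotone, so $f(\mu)\le\bar p_k$. Equality holds if all $\bar p_j,\bar q_j$ are at most 1.

Fix a string $(i_1,\dots,i_k)\in\{1,\dots,r\}^k$, and put $E_j=\prod_{l\le j}\delta_l^{i_l}$, with $E_0=1$. Suppose that
$$W^{-1}\le \mu/E_k^{1+\gamma}\le W, \tag{2.4}$$
and put $Q_j=E_j^{-\gamma}\mu$. The definition of $w_j$ gives $w_j^{-1}\le Q_j/E_j\le w_j$ for $j\ge1$. We claim that
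$$E_j\le\bar p_j\le3^jE_j\quad(j\le k),\qquad Q_j\le\bar q_j+\mu\le3^jQ_j\quad(j<k). \tag{2.5}$$

This holds for $j=0$. For the induction step, substitute $(E_{j-1},Q_{j-1})$ for $(p_{j-1},q_{j-1}+\mu)$ in (2.3). With $h=i-i_j$, the right-hand sides become
$$\delta_j^hE_j+\delta_j^{-h\gamma}Q_j/w_j\qquad\text{and}\qquad\delta_j^hE_j/w_j+\delta_j^{-h\gamma}Q_j.$$

- For $h=0$ they lie in $[E_j,2E_j]$ and $[Q_j,2Q_j]$.
- For $h<0$ they are at least $E_j$ and $w_jE_j\ge Q_j$.
- For $h>0$ they are at least $w_jQ_j\ge E_j$ and $Q_j$.

Monotonicity, homogeneity and $\mu\le Q_j$ now give (2.5). For $j\ge1$ we have $E_j\le w_j^{-2}$ and $Q_j\le w_j^{-1}\le3^{-k}$, so all $\bar p_j,\bar q_j$ are at most 1. Hence (2.4) implies
$$E_k\le f(\mu)\le3^kE_k.$$

Apply this with $\mu=\varepsilon^{1+\gamma}$. By (2.2), the pair $(\varepsilon,\varepsilon^{-\gamma})$ is accepted at $\varepsilon=GE_k$ and rejected at $\varepsilon=E_k/G$, both with margin $G/(3^k\sqrt n)$.

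If two strings first differ in position $j$, their values of $E_k$ differ by a factor of at least
$$\delta_j^{-1}\prod_{l>j}\delta_l^r\ge w_jW>G^2.$$
So the $r^k$ intervals $[E_k/G,GE_k]\subset(0,\frac12]$ are disjoint, and their endpoints give $2r^k$ alternating verdicts.

Each endpoint is a negative power of $G$, with an exponent independent of $G$. At these points $\rho(\varepsilon)=\varepsilon^{-\gamma}G^{o(1)}$ as $G\to\infty$. The verdicts therefore hold along $\rho$ with margin $G^{1-o(1)}$, which eventually exceeds $M$. □

Up to the constant in the base, no schedule behaves worse.

**Theorem 2.2 (The largest number of wide reversals)** *Let $\mathcal K=\mathbb R^n_+$, $m\ge2$ and $M^2\ge2\sqrt n$. Along any schedule, the number of reversals with margin $M$ is at most*
$$8m\binom{n+2m}{\lfloor m/2\rfloor}+2=(O(n/m))^{\lfloor m/2\rfloor}.$$

*Proof* The function $f$ is concave and piecewise linear, and on each linear piece a single $x$ is optimal in (2.1). Suppose that $\varepsilon>\varepsilon'$ are both accepted with margin $M$, and that $\varepsilon/\rho(\varepsilon)$ and $\varepsilon'/\rho(\varepsilon')$ lie in the same piece. By (2.2), the common optimal point satisfies
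$$\|x\|\le2\sqrt n\,\rho(\varepsilon)/M\le M\rho(\varepsilon),\qquad\|Ax-b\|\le2\sqrt n\,\varepsilon'/M\le M\varepsilon'.$$
Then no tolerance between $\varepsilon'$ and $\varepsilon$ is rejected with margin $M$. The number of reversals is therefore at most twice the number of pieces.

Let $\bar\mu$ exceed all breakpoints of $f$. Each positive breakpoint is the last coordinate of a vertex of
$$\{(y,\mu):\ \|y\|_\infty\le1,\ A^Ty\le\mu\mathbf 1,\ 0\le\mu\le\bar\mu\}.$$
At this vertex some $|y_i|$ equals 1, since otherwise all active constraints would be homogeneous. Each of the $2m$ faces $y_i=\pm1$ has dimension at most $m$ and is defined by $n+2m$ inequalities. Theorem 1.1 completes the proof. □

### 2.1 Reversals that other schedules cannot avoid

Our next example changes its true status each time one more coefficient becomes nonzero.

**Theorem 2.3 (Arbitrary schedules, linear case)** *Let $n>m\ge2$ and $M\ge1$, and let $\rho_1\le\rho_2$ be schedules. There is a normalized linear system with at least $2(m-1)\lfloor(n-m)/2\rfloor$ reversals with margin $M$ along every schedule between $\rho_1$ and $\rho_2$.*

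*Proof* Let $y=(y_0,p,v_1,\dots,v_{m-2})$ and $b^Ty=y_0$. The system $A^Ty\le0$ consists of $y\ge0$ and, for $l=1,\dots,\lfloor(n-m)/2\rfloor$, of
$$\sum_ia_{li}v_i\le e_lp,\qquad c_ly_0\le\sum_id_{li}v_i+e_lp.$$
A zero column is added if $n-m$ is odd. By the Farkas lemma, (P) is infeasible exactly when there is a solution with $y_0>0$. We call such a solution a certificate.

Start with all $a_{li},c_l,d_{li},e_l$ equal to zero, so that a certificate exists. In round $l=1,2,\dots$, make the $2(m-1)$ coefficients
$$c_l,\ d_{l1},\ a_{l1},\ \dots,\ d_{l,m-2},\ a_{l,m-2},\ e_l$$
positive, one at a time and in this order. The inequalities of completed rounds can always be met by increasing $p$, and those of later rounds are void. In the current round:

- After $c_l$ there is no certificate.
- After $d_{li}$ there is one, with $v_i$ large and the other $v$'s zero.
- After $a_{li}$ we must have $v_1=\dots=v_i=0$, hence $y_0=0$.
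- After $e_l$ there is again a certificate.

Every step thus changes the status of (P), whatever positive values are used.

We now choose the values. If the current system is feasible, every sufficiently small $\varepsilon$ satisfies
$$\min\{\|Ax-b\|:\ x\ge0,\ \|x\|\le\rho_1(\varepsilon)/M\}<\varepsilon/M.$$
If it is infeasible, then $b$ has positive distance from $A\mathbb R^n_+$, so every sufficiently small $\varepsilon$ satisfies
$$\min\{\|Ax-b\|:\ x\ge0,\ \|x\|\le M\rho_2(\varepsilon)\}>M\varepsilon.$$
For fixed $\varepsilon$ both conditions are open in $A$. At each stage record such an $\varepsilon$, smaller than those recorded before. Then choose the next coefficient in $(0,1]$ so small that all recorded conditions persist. The recorded tolerances give the required reversals for the final system. □

Section 3.3 matches this bound, up to a constant factor for $n\ge2m$, by a schedule whose exponent oscillates. For nonlinear cones, weak infeasibility defeats such schedules.

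**Theorem 2.4 (Deterministic schedules, conic case)** *Let $\rho$ be a schedule with $\varepsilon^{-\gamma_1}\le\rho(\varepsilon)\le\varepsilon^{-\gamma_2}$, where $0<\gamma_1\le\gamma_2$. For every $n\ge n_0(\rho)$ and every $M$ there is a system with at least $3^{\lfloor n/8\rfloor}$ reversals with margin $M$, over a product of half-lines and three-dimensional second-order cones of total dimension $n$.*

*Proof* If $\log\rho(\varepsilon)/\log(1/\varepsilon)$ converges, apply Theorem 2.1 with $m=2\lfloor n/8\rfloor$.

Otherwise choose positive integers $P,Q$ with $\gamma=P/Q$ strictly between its lower and upper limits. We use a chain of inequalities of a familiar kind (compare [9, Example 2]):
$$\xi_0=0,\qquad\xi_Q=1,\qquad\begin{pmatrix}\xi_{i-1}&\xi_i\\ \xi_i&\xi_{i+1}\end{pmatrix}\succeq0\quad(0<i<P+Q).$$
This has the form (P) when the blocks are the variables and independent equations identify the repeated entries. Each block ranges over a cone isometric to the three-dimensional second-order cone.

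The sequence $\xi_i=\varepsilon^{1-i/Q}$ shows that $\alpha(\varepsilon)=O(\varepsilon^{-\gamma})$. Conversely, a point of the cone with residual at most $\varepsilon$ is within $O(\varepsilon)$ of a solution $\xi$ of the equations. The sequence $2^{i^2}$ has positive definite blocks. Hence so does $\xi'_i=\xi_i+c\varepsilon2^{i^2}$, for a suitable constant $c$. The sequence $\xi'$ is then positive and log-convex, which gives
$$1\le(\xi'_Q)^{P+Q}\le(c\varepsilon)^P(\xi'_{P+Q})^Q.$$
Thus $\alpha(\varepsilon)=\Theta(\varepsilon^{-\gamma})$ as $\varepsilon\to0$. By the choice of $\gamma$, this one system has infinitely many reversals with every margin. Unused half-lines raise its dimension to $n$. □

## 3 Thresholds for self-dual models

We first show that the stopping rules form an accurate test. We then give two schedules along which all accurate tests have few reversals.

### 3.1 The test performed by the homogeneous self-dual model

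Take the model of [10] with $c=0$, $\bar y=0$, $\bar x\in\operatorname{int}\mathcal K$ and $\bar s\in\operatorname{int}\mathcal K^*$. Put $\bar b=b-A\bar x$ and $\nu=\bar x^T\bar s+1$. Its constraints can be written as
$$
\begin{gathered}
Ax=b\tau-\bar b\theta,\qquad A^Ty+s=\theta\bar s,\qquad\kappa=b^Ty+\theta,\\
\bar s^Tx+\bar x^Ts+\tau+\kappa=\nu(1+\theta),\qquad x\in\mathcal K,\quad s\in\mathcal K^*,\quad\tau,\kappa\ge0.
\end{gathered}\tag{HSD}
$$
They imply $x^Ts+\tau\kappa=\nu\theta$. Fix $\beta\in(0,1)$. We call a solution *admissible* if $0<\theta\le1$ and $\tau\kappa\ge(1-\beta)\theta$; the latter is the centrality assumption of [10]. The stopping rules become
$$\|Ax-b\tau\|\le\varepsilon\tau,\qquad\|A^Ty+s\|\le\varepsilon\tau,\qquad-b^Ty\le\varepsilon\tau, \tag{R1}$$
$$\tau\le(1-\beta)/(1+\rho), \tag{R2}$$
$$b^Ty\ge\theta\|\bar s\|\rho. \tag{R3a}$$

Throughout Section 3.1 we assume that $\|b\|=1$ and that the $m$ singular values of $A$ lie in $[1/\chi,\chi]$. Rule (R3b) of [10] is then never active. The next lemma is in the spirit of Freund's analysis [6] of the same model.

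**Lemma 3.1 (Position of the iterates)** *There is $C=C_0\chi$, with $C_0\ge1$ depending only on $\mathcal K,\bar x,\bar s,\beta$, for which the following holds. For an admissible point, $\varepsilon\le\frac12$ and $\rho\ge1$, put $u=\varepsilon\tau/\theta$ and $v=\rho\tau$.*

1. *(R1) is active if $u\ge C$, and inactive if $u\le1/C$.*
2. *(R2) and (R3a) are active if $v\le1/C$, and inactive if $v\ge C$.*
3. *If $(\varepsilon,\rho)$ is accepted with margin $M$, then $\max\{u,v\}\ge M/C$.*
4. *If it is rejected with margin $M$, then $\min\{u,v\}\le C/M$.*

*Proof* The last equation of (HSD) bounds $\|x\|$ and $\|s\|$ independently of the data. Hence $\|y\|=O(\chi)$. Also $\|\bar b\|=O(\chi)$.

The left-hand sides in (R1) are $\theta\|\bar b\|$, $\theta\|\bar s\|$ and $\theta-\kappa$, which gives part 1. Rule (R3a) says $\kappa/\theta\ge1+\|\bar s\|\rho$, and $(1-\beta)/\tau\le\kappa/\theta\le\nu/\tau$. Together with the form of (R2), this gives part 2.

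For part 3, let $x'\in\mathcal K$ satisfy $\|Ax'-b\|\le\varepsilon/M$ and $\|x'\|\le\rho/M$. Since $\|Ax'\|\ge\frac12$, we have $1\le2\chi\rho/M$. Therefore
$$\frac{(1-\beta)\theta}{\tau}\le\kappa=\theta+(b-Ax')^Ty+x'^T(\theta\bar s-s)\le\frac{\|y\|\varepsilon+(2\chi+\|\bar s\|)\theta\rho}{M}.$$
This is $(1-\beta)M\le\|y\|u+(2\chi+\|\bar s\|)v$.

For part 4, the point $x/\tau$ has residual $\varepsilon\|\bar b\|/u$ and norm $\rho\|x\|/v$. Rejection forces $\|\bar b\|/u>M$ or $\|x\|/v>M$. □

Fix $\sigma\in(0,1)$. A *run* is a sequence of admissible points, independent of $\varepsilon$ and $\rho$, with
$$\theta^{(0)}=1,\qquad\theta^{(i+1)}\ge\sigma\theta^{(i)},\qquad\theta^{(i)}\to0.$$
Short-step methods produce runs. Choose (R2) or (R3a) as the infeasibility rule. The run *accepts* $(\varepsilon,\rho)$ if (R1) becomes active no later than that rule.

**Theorem 3.1 (Accuracy of the stopping rules)** *The pairs accepted by a run form a $(C^2/\sigma)$-accurate test. The run stops at the latest when $\theta\le\varepsilon/(C^2\rho)$.*

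*Proof* If $\theta\le\varepsilon/(C^2\rho)$, then $u\ge C^2v$, so a rule is active. Increasing $\varepsilon$ can only advance (R1), and increasing $\rho$ can only delay the other rule. The accepted set is therefore closed upwards, and it is clearly Borel.

Let $M=C^2/\sigma$, and consider the iterates up to and including the first with $\theta\le\varepsilon/\rho$. All of them satisfy $\sigma u\le v$, and the last satisfies $v\le u$.

If the pair is accepted with margin $M$, part 3 of Lemma 3.1 gives $v\ge C$ at all these iterates, and $u\ge C$ at the last. So (R1) comes first. If the pair is rejected with margin $M$, part 4 gives $u\le1/C$ at all of them, and $v\le1/C$ at the last. So the infeasibility rule comes first. □

### 3.2 Counting scales

Both upper bounds rest on the fact that simple rational functions of $d$ real numbers occupy few scales of the double logarithm. For linear forms, a related statement is the lemma of Goemans reported in [11]. The proof below adapts the counting method of Strassen [13] and of Shoup and Smolensky [12]. The *length* of a polynomial is the sum of the absolute values of its coefficients.

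**Lemma 3.2 (Few scales)** *Let $p_i,q_i$, $1\le i\le\ell$, be integer polynomials in $d$ variables, of degree at most $D\ge1$ and length at most $H\ge2$. Let $B\ge2$ be an integer. Suppose that at some $a\in\mathbb R^d$ the numbers $g_i=|p_i(a)/q_i(a)|$ are defined and satisfy $g_1\ge2$ and $g_{i+1}\ge g_i^B$. Then*
$$\ell\le\max\{32d,\ 2\log_B(D^d\log H)\}.$$

*Proof* For $e\in\{0,\dots,B-1\}^\ell$ put $F_e=\prod_ip_i^{e_i}q_i^{B-1-e_i}$. Telescoping gives
$$\log g_i-(B-1)\sum_{j<i}\log g_j\ge\log g_1\ge1.$$
So the nonzero numbers $|F_e(a)|$ differ pairwise by factors of at least 2. In a signed sum of them, the largest term exceeds all the others together. Hence the $2^{B^\ell}$ subset sums of the polynomials $F_e$ are distinct.

Each subset sum has degree at most $\ell BD$ and integer coefficients bounded by $B^\ell H^{\ell B}$. Counting such polynomials gives
$$B^\ell\le\binom{\ell BD+d}{d}\log(2B^\ell H^{\ell B}+1)\le\binom{\ell BD+d}{d}\,3\ell B\log H.$$
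Suppose that $\ell=\xi d$ with $\xi\ge32$. The binomial coefficient is at most $(3\xi BD)^d$. Moreover $3\ell B\le(3\xi B)^d$ and $(3\xi B)^2\le B^{\xi/2}$. Thus $B^{\ell/2}\le D^d\log H$. □

### 3.3 Rounded thresholds for linear systems

For an integer $B\ge2$ let $R_j=2^{B^j}$, $j\ge0$. Define $\rho_B(\varepsilon)$ as the smallest $R_j$ that is at least $1/\varepsilon$. Then
$$1/\varepsilon\le\rho_B(\varepsilon)<\varepsilon^{-B}.$$

**Theorem 3.2 (Rounded thresholds)** *Let $\mathcal K=\mathbb R^n_+$. For all real data, every $M$-accurate test has*
$$O\big(mn(1+\log_Bm)+\log\log(4M)\big)$$
*reversals along $\rho_B$. The implied constant is absolute.*

*Proof* On an interval where $\rho_B$ is constant, decreasing $\varepsilon$ cannot turn rejection into acceptance. Each passage from rejection to acceptance therefore crosses an index $j\ge1$ with
$$(1/R_{j-1},R_{j-1})\notin\mathcal V,\qquad(1/R_{j-1},R_j)\in\mathcal V. \tag{3.1}$$
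Different passages cross different indices. If $J$ is the set of indices satisfying (3.1), there are at most $2|J|+1$ reversals.

Fix $j\in J$ and put $L=2\sqrt nM$. Write the minimization (2.1), for $\mu=1/(R_{j-1}R_j)$, as a linear program with constraint matrix $[A,I,-I]$. Take a basic optimal solution, and let $\eta=\|Ax-b\|_1$ and $\zeta=\|x\|_1$.

The second pair in (3.1) is not rejected with margin $M$. By (2.2),
$$\eta\le L/R_{j-1}\qquad\text{and}\qquad\zeta\le LR_j.$$
The first pair is not accepted with margin $M$, so
$$\eta>1/(MR_{j-1})\qquad\text{or}\qquad\zeta>R_{j-1}/M.$$
Hence one of $1/\eta$ and $\zeta$ lies in $[R_{j-1}/L,\,LR_j]$. Call it $g_j$. By Cramer's rule, $g_j$ is a ratio of two integer polynomials in the $d=m(n+1)$ entries of $(A,b)$, of degree at most $m$ and length at most $(m+1)!$.

Only $O(\log\log(2L))$ indices have $R_{j-1}<L^2$. For the other $j\in J$ we have $2\le R_{j-2}\le g_j\le R_{j+1}$. Within a residue class modulo 4, each such $g_j$ is at least the $B$th power of its predecessor. Lemma 3.2 bounds the size of each class by $O(d(1+\log_Bm))$. □

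**Corollary 3.1** *Let $n\ge2m\ge4$. For the exact test on linear systems, the worst-case number of reversals, minimized over all schedules, is $\Theta(mn)$. This order is attained by $\rho_B$ with $B=m$. The choice $B=2$ gives $O(mn\log m)$.*

*Proof* Combine Theorems 2.3 and 3.2. □

### 3.4 Random thresholds for conic systems

By Theorem 2.4, rounding does not help with second-order cones. Let $D=2^{c_0n}$, with $c_0$ from Theorem 1.2, and define
$$\Gamma_n=\{\gamma\in[1,2]:\ |j\gamma-i|\ge D^{-5}\text{ for all integers }1\le i,j\le D\}.$$
This set depends only on $n$, and its measure is at least $1-2D^{-3}\ge\frac34$.

**Theorem 3.3 (Random power thresholds)** *Let $\mathcal K$ be a product of half-lines, second-order cones and real semidefinite cones, of total dimension $n$. Fix arbitrary real data and an $M$-accurate test. If $\gamma$ is uniform on $\Gamma_n$, then the expected number of reversals along $\rho(\varepsilon)=\varepsilon^{-\gamma}$ is*
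$$O\big(mn^2+\log\log(4M)\big).$$
*The implied constant is absolute.*

*Proof* Call $t$ a *switch point for $\gamma$* if it is a boundary point, relative to $[1,\infty)$, of the set $\{t\ge1:(2^{-t},2^{\gamma t})\in\mathcal V\}$. The number of reversals is at most twice the number of switch points. We show that few switch points are expected on each scale of $t$, and that few scales contain any.

*Switch points in a given range.* Let $t$ and $t'$ be switch points for $\gamma$ and $\gamma'$ in $[1,2]$. Since $\mathcal V$ is closed upwards, we cannot have both $t'<t$ and $\gamma't'>\gamma t$. So $\ln t-\ln t'$ and $\ln(\gamma t)-\ln(\gamma't')$ never have opposite signs. Comparing their difference with their sum gives
$$|\ln\gamma-\ln\gamma'|\le|\ln(\gamma t^2)-\ln(\gamma't'^2)|.$$
On the set of such pairs $(t,\gamma)$, the exponent $\gamma$ is thus a 2-Lipschitz function of $\ln(\gamma t^2)$.

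For $t\in[t_1,t_2]$, extend this function to an interval of length $2\ln(t_2/t_1)+\ln2$, keeping the Lipschitz constant. By Banach's indicatrix theorem, the integral of the number of preimages equals the total variation. Therefore
$$\mathbb E\,\#\{\text{switch points in }[t_1,t_2]\}=O(1+\log(t_2/t_1)). \tag{3.2}$$

*The ranges that contain switch points.* Let $a\in\mathbb R^d$, $d=m(n+1)$, list $b$ and the coefficients of the equations. For matrix blocks we use the entries on and above the diagonal as coordinates. We have $\mathcal K=\{z\circ z:z\in\mathbb R^n\}$, where the square is $z^2$, $(z_0^2+\|\tilde z\|^2,2z_0\tilde z)$ or $Z^2$ on the three kinds of factor. So $\alpha(\varepsilon)\le\rho$ means
$$\exists z:\quad\|A(z\circ z)-b\|^2\le\varepsilon^2,\quad\|z\circ z\|^2\le\rho^2.$$
By Theorem 1.2, this condition is determined by the signs of finitely many polynomials
$$P(a,\varepsilon,\rho)=\sum_{i+j\le D}p_{ij}(a)\,\varepsilon^i\rho^j.$$
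The $p_{ij}$ are integer polynomials of degree at most $D$ and length at most $H$, where $\log\log H=O(nd)$.

Put $B=2D^5$ and $t_0=B^2\log(2M)$. Let $t\ge t_0$ be a switch point for some $\gamma\in\Gamma_n$, and let $(\varepsilon,\rho)=(2^{-t},2^{\gamma t})$. Consider the set $S=\{(\varepsilon',\rho')\in(0,\infty)^2:\alpha(\varepsilon')\le\rho'\}$. By $M$-accuracy, $S$ contains $2M(\varepsilon,\rho)$ and does not contain $(\varepsilon,\rho)/(2M)$. It therefore has a boundary point $\omega(\varepsilon,\rho)$ with $|\log\omega|\le\log(2M)$.

At that point some $P(a,\cdot,\cdot)$ vanishes without being identically zero. Its two largest terms are nonzero, and their absolute values differ by a factor of at most $(D+1)^2$. Let their indices be $(i,j)$ and $(i',j')$, and put $\Delta=\gamma(j-j')-(i-i')$. Then
$$\Big|\log\big|p_{ij}(a)/p_{i'j'}(a)\big|+t\Delta\Big|\le2\log(D+1)+D\log(2M)\le t/B.$$
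Since $\gamma\in\Gamma_n$, we have $2/B\le|\Delta|\le3D$. Hence the ratio $g=|p_{ij}(a)/p_{i'j'}(a)|$, inverted if necessary, satisfies
$$t/B\le\log g\le Bt. \tag{3.3}$$

Let $J$ be the set of integers $h\ge0$ such that $[t_0B^h,t_0B^{h+1}]$ contains a switch point for some $\gamma\in\Gamma_n$. The set $J$ is not random. By (3.3), each $h\in J$ supplies a ratio $g_h$ with
$$t_0B^{h-1}\le\log g_h\le t_0B^{h+2}.$$
Lemma 3.2 applies to each residue class modulo 4. Since $B\ge D\ge2^n$, it gives $|J|=O(d)$.

Finally, apply (3.2) to $[1,t_0]$ and to the intervals indexed by $J$. The expected number of switch points is $O(\log t_0+d\log B)$, which is the stated bound. □

### 3.5 Complexity of the resulting algorithms

Theorem 3.1 transfers these results to runs. For normalized systems we may take $\chi=n$, so the margin $C^2/\sigma$ can be fixed before the examples are built. The weakly infeasible example in Theorem 2.4 works for all margins at once. The lower bounds therefore hold for the verdicts of every run with given $\bar x,\bar s,\beta,\sigma$. Theorems 3.2 and 3.3 hold for these verdicts with $M=C_0^2\chi^2/\sigma$.

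The new thresholds cost little. Suppose that the method reduces $\theta$ below $\delta$ in $O(\sqrt\vartheta\log(1/\delta))$ iterations, where $\vartheta$ is the barrier parameter. Both $\rho_B$ with $B=2$ and the random power are at most $\varepsilon^{-2}$. By Theorem 3.1, they keep the bound $O(\sqrt\vartheta\log(C/\varepsilon))$ that holds for $\rho=1/\varepsilon$. The choice $B=m$ multiplies this bound by $O(m)$.

Reversals also force iterations, even when the step length is unrestricted.

**Corollary 3.2** *Let $n\ge2m\ge4$, and fix $\beta$ and $\bar x,\bar s>0$. There are a normalized linear system and a number $\theta^*>0$ such that every polygonal path of admissible points from $\theta=1$ to $\theta\le\theta^*$ has at least $(n/(3m))^{\lfloor m/2\rfloor}$ segments.*

*Proof* Use Theorem 2.1 with $\rho=1/\varepsilon$ and large $M$. Let $\varepsilon_0>\dots>\varepsilon_N$ be the alternating tolerances, and put $\theta^*=\varepsilon_N^2$. At the level $\theta=\varepsilon_i^2$ we have $u=v$ and
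$$v^2/\nu\le\tau/\kappa\le v^2/(1-\beta).$$
By parts 3 and 4 of Lemma 3.1, the sign of $\tau-\kappa$ alternates at the first visits of the path to these levels. This function is affine on each segment, so there are at least $N$ segments. □

Exponential iteration bounds in growing dimension are due to [1,3]. Corollary 3.2 reaches the order $n^{\lfloor m/2\rfloor}$ of the upper bound theorem for each fixed $m$, and it assumes centrality only for the pair $(\tau,\kappa)$.

## 4 Summary and future work

For linear systems, the customary threshold $1/\varepsilon$ is essentially the least stable choice in the worst case. Rounding its logarithm brings the number of reversals down to the optimal order. For second-order and semidefinite systems, a polynomial bound with a threshold between two powers requires randomization, and a random exponent suffices.

### 4.1 Finite precision

All results here concern real data and exact arithmetic. Passing from acceptance to rejection with margin $M$ requires the tolerance to fall by a factor of more than $M^2$. Long sequences of wide reversals therefore lie far outside double precision. We make no claim about how often short sequences occur in practice.

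### 4.2 The remaining gaps

We do not know whether the factor $\log m$ is needed when $B=2$. For the random power and $n\ge2m\ge4$, Theorems 2.3 and 3.3 place the worst-case expectation for the exact test between orders $mn$ and $mn^2$.

### 4.3 Objective functions and other cones

With a nonzero objective, rule (R3b) provides a third verdict, and our upper bounds do not cover that case. Theorem 3.3 also relies on an algebraic description of the cone, so the exponential cone would need another argument.
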